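\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{A Nearly Optimal Infinity-Norm Smoothing\\ of Every Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LogSumExp smooths the max function on $\R^d$ nearly optimally in the infinity norm. We show that one construction does this for every convex function: take the largest expected value under noise whose coordinates are Gaussian and arbitrarily dependent. For each function, the result is within a factor $O(\ln\ln d)$ of the best smoothing of that function. On $0/1$ polytopes, it amounts to regularizing every coordinate by the Gaussian isoperimetric profile. We also show that the optimal error for any sublinear function is a squared Gaussian width, up to a factor $O(\ln\ln d)$. Both factors are sharp, no coordinate-wise regularizer avoids the first, and both become constants for Lov\'asz extensions of submodular functions.
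\end{abstract}

\section{Introduction}

A function $f\colon\R^d\to\R$ is $L$-smooth in the infinity norm if
\[
\|\nabla f(x)-\nabla f(y)\|_1\le L\|x-y\|_\infty\qquad\forall x,y\in\R^d.
\]
Following Samakhoana and Grimmer~\cite{SG}, call $f$ a $\delta$-smoothing of a convex function $g$ if $f$ is convex and $1$-smooth and $\sup_x|f(x)-g(x)|\le\delta$. Let $\delta^\star(g)$ be the infimum of the achievable $\delta$. For $g(x)=\max_i x_i$, a shift of LogSumExp has error $\frac12\ln d$, and \cite{SG} proves that every smoothing has error at least $(0.407-o(1))\ln d$. We ask what should replace LogSumExp when $g$ is an arbitrary convex function.

The main examples are the sublinear functions
\[
\sigma(x)=\max_{\lambda\in K}\ip{\lambda,x},
\]
where $K\subset\R^d$ is compact, convex and not a single point. When $K$ is a $0/1$ polytope, $\sigma(x)$ is the value of a combinatorial problem with weights $x$, such as a heaviest matching, path or spanning tree. The size of $\delta$ matters in two settings.

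\noindent{\it (i) In nonsmooth optimization,} suppose the rows of $A$ have Euclidean norm at most one. An accelerated method applied to a rescaled $\delta$-smoothing minimizes $\sigma(Ay-b)$ to accuracy $\epsilon$ in $O(\sqrt\delta\,\|y_0-y_\star\|_2/\epsilon)$ iterations~\cite{Nesterov,BT}.

\noindent{\it (ii) In learning,} the gradient of a smoothing is a Lipschitz map into $K$ that nearly maximizes $\ip{\cdot,x}$, so it is a softmax for structured outputs. It also yields an online algorithm. In each of $T$ rounds a player picks $\lambda_t\in K$ and then sees a reward vector $v_t\in[-1,1]^d$. The regret is $\sigma(\sum_t v_t)-\sum_t\ip{\lambda_t,v_t}$, and we write $\Reg_T$ for its minimax value.

By conjugacy~\cite[Theorem 5.26]{Beck}, the $\delta$-smoothings of $\sigma$ are the functions
\begin{equation}\label{eq:dual}
f(x)=\max_{\lambda\in K}\ \ip{\lambda,x}-h(\lambda)
\end{equation}
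where $h$ is closed, $1$-strongly convex in the one-norm, and satisfies $|h|\le\delta$ on $K$. So $2\delta^\star(\sigma)$ is the least range of a strongly convex regularizer on $K$. If $D$ is the one-norm diameter of $K$, then
\[
D^2/16\le\delta^\star(\sigma)\le CD^2\ln(2d).
\]
The lower bound is strong convexity along a diameter, and the upper bound comes from infimal convolution~\cite[Proposition 1]{GN}. Up to constants, the cube is at the lower end and the simplex at the upper end. These bounds do not say where a given set lies or how to smooth it accordingly.

Throughout, $c,C>0$ are universal constants that may change from line to line, and
\[
\Lambda:=\ln\ln(16d)\ge1.
\]

\subsection{Our Contributions}

An implicit description of $\delta^\star(\sigma)$ is available from martingale theory. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs, and set
\[
R_T:=\sup\ \E\,\sigma\Big(\sum_{t=1}^T\varepsilon_tv_t\Big),\qquad R:=\sup_{T\ge 1} R_T/\sqrt T,
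\]
where each $v_t\in[-1,1]^d$ may depend on $\varepsilon_1,\dots,\varepsilon_{t-1}$. The following is known in substance~\cite{Pisier,SST,GSJ}. Appendix~\ref{app} proves the form we need.

\begin{proposition}\label{prop:walk}
One has $R^2/4\le\delta^\star(\sigma)\le R^2$. Any $\delta$-smoothing gives a player with regret at most $2\sqrt{\delta T}$, and $\Reg_T\ge\frac12\sqrt{\delta^\star(\sigma)T}$ for all large $T$.
\end{proposition}

The smoothing behind this proposition is the value function of a $d$-dimensional stochastic control problem. We show that a static construction is almost as good. Let $\mathcal G$ be the set of random vectors in $\R^d$ whose coordinates are each standard normal, with no restriction on the joint law. Define the \emph{marginal envelope} of $g$ at scale $s>0$ and the \emph{marginal width} of $\sigma$ by
\[
g_s(x):=\sup_{G\in\mathcal G}\E\,g(x+sG),\qquad U:=\sup_{G\in\mathcal G}\E\,\sigma(G).
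\]
Let $I(p):=\Phi'(\Phi^{-1}(p))$ be the Gaussian isoperimetric profile, where $\Phi$ is the normal distribution function and $I(0)=I(1)=0$.

\begin{theorem}\label{thm:main}
If a convex function $g\colon\R^d\to\R$ has a $\delta$-smoothing with $\delta>0$, then for some $s>0$ the envelope $g_s$ is convex, $C\Lambda$-smooth, and satisfies $g\le g_s\le g+3\delta$. For every sublinear $\sigma$,
\[
\frac{U^2}{C\Lambda}\le\delta^\star(\sigma)\le\frac\pi4U^2,
\]
and the upper bound is achieved by $\sigma_s-\frac\pi4U^2$ with $s=\frac\pi2U$. If $K$ is a $0/1$ polytope, then
\begin{equation}\label{eq:01}
\sigma_s(x)=\max_{\lambda\in K}\ \ip{\lambda,x}+s\sum_{i=1}^dI(\lambda_i),\qquad U=\max_{\lambda\in K}\sum_{i=1}^dI(\lambda_i).
\end{equation}
\end{theorem}

So one regularizer, suitably scaled, is nearly optimal for every combinatorial family, and one concave maximization over $K$ estimates $\delta^\star(\sigma)$. Entropy does not have this property. On $K=[0,1]^a\times\Delta_n$, with $\Delta_n$ the simplex and $a=\lceil\sqrt{\ln n}\,\rceil$, the function $\beta\sum_i\lambda_i\ln\lambda_i$ is $1$-strongly convex only if $\beta\ge a/2$. Its range is then at least $\frac12(\ln n)^{3/2}$, while $U^2=O(\ln n)$.

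Our second theorem identifies the obstructions to smoothing. Define the \emph{block Gaussian width}
\[
W:=\sup\ \E\,\sigma\Big(\sum_j\xi_jb_j\Big),
\]
where the $\xi_j$ are independent standard normals and the vectors $b_j\in[-1,1]^d$ have disjoint supports.

\begin{theorem}\label{thm:width}
For every sublinear $\sigma$, one has $\frac14W^2\le\delta^\star(\sigma)\le C\Lambda W^2$.
\end{theorem}

\begin{corollary}\label{cor}
The following hold for every $K$.
\begin{enumerate}
\item[(a)] The envelope gives regret at most $U\sqrt{\pi T}$, which is at most $C\sqrt\Lambda\,\Reg_T$ for all large $T$.
\item[(b)] Some i.i.d.\ reward sequence forces expected regret at least $c\,\Reg_T/\sqrt\Lambda$ for all large $T$.
\item[(c)] Suppose a map $J\colon\R^d\to\R^d$, not necessarily a gradient, has $\|J(x)-J(y)\|_1\le\|x-y\|_\infty$ and $\ip{J(x),x}\ge\sigma(x)-\epsilon$ for all $x,y$. Then $\epsilon\ge W^2/4\ge\delta^\star(\sigma)/(C\Lambda)$.
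\end{enumerate}
\end{corollary}

The factor $\Lambda$ cannot be improved in either theorem. Nor can it be avoided by another coordinate-wise regularizer, even one tailored to the polytope.

\begin{theorem}\label{thm:sharp}
For infinitely many $d$ there are a $0/1$ polytope $K\subset\R^d$ and a number $M>0$ such that
\begin{enumerate}
\item[(a)] $\E\,\sigma(G)\le CM$ for every centered, jointly Gaussian $G$ with coordinate variances at most one;
\item[(b)] $c\Lambda M^2\le\delta^\star(\sigma)\le C\Lambda M^2$;
\item[(c)] every $h(\lambda)=\sum_ih_i(\lambda_i)$ that is $1$-strongly convex in the one-norm on $K$ has range at least $c\Lambda^2M^2$. In particular, $U\ge c\Lambda M$.
\end{enumerate}
\end{theorem}

For many familiar functions there is no such loss. The next result covers the max, sums of the $k$ largest entries, maximum weight bases of any matroid, and total variation on any graph.

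\begin{theorem}\label{thm:sub}
Let $\sigma$ be the Lov\'asz extension of a submodular function, and let $w:=\E\,\sigma(\xi)$ for a standard Gaussian vector $\xi$. Then $U\le6w$, and so $\frac14w^2\le\delta^\star(\sigma)\le9\pi w^2$.
\end{theorem}

We have not optimized constants, and for the max itself LogSumExp has the better guarantee. We leave open whether Theorem~\ref{thm:main} has an analogue for functions of matrices in the spectral norm.

\subsection{Related Works}

\noindent{\bf Optimal Smoothings.} In the two-norm, the optimal smoothings of all sublinear functions are characterized in~\cite{SG2}. Xin and Deng~\cite{XD} treat scalar powers. In the infinity norm the closest work is~\cite{SG}, whose chain of sparse points is the origin of our lower bound in Theorem~\ref{thm:main}. Epasto et al.~\cite{Epasto} prove a lower bound for non-gradient maps into the simplex, which Corollary~\ref{cor}(c) extends to all sets.

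\noindent{\bf Optimal Regularizers.} The link between strong convexity and martingales is due to Pisier~\cite{Pisier} and was developed for online learning in~\cite{SST,GSJ}. As noted in~\cite{AGJ}, it does not supply an efficiently computable regularizer. For combinatorial sets, entropy-type methods are optimal for particular families and in the worst case over families~\cite{KWK,ABL}. Fan et al.~\cite{Fan} show that Hedge is within $O(\sqrt{\ln d})$ of optimal on every family, under a different normalization that bounds the total reward of each action.

\noindent{\bf Noise with Fixed Marginals.} Maximizing over couplings is an old idea. Formula~\eqref{eq:01} is the Gaussian case of results of Meilijson and N\'adas~\cite{MN} and Natarajan, Song and Teo~\cite{NST}, and such perturbations are used for bandits in~\cite{LKT}. The function $I$ also governs the maximal variation of a bounded scalar martingale~\cite{MZ}. What is new in Theorem~\ref{thm:main} is the converse, that no smoothing of any function does much better. Theorem~\ref{thm:sub} is proved by a correlation gap argument in the spirit of~\cite{ADSY}.

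\noindent{\bf Operators on $\ell_\infty^d$.} A factor $\ln\ln d$ appears in Montgomery-Smith and Talagrand's comparison of cotype with summing norms for such operators~\cite{MT}. In that language, Theorem~\ref{thm:width} compares martingale type with Gaussian type. Its proof borrows trees with doubly exponential branching from the theory of Gaussian processes~\cite{Talagrand}.

\subsection{The Factor $\ln\ln d$ as a Cauchy--Schwarz Loss}

We first describe the argument informally. The lower bound of~\cite{SG} telescopes inequalities along the points $(1/j,\dots,1/j,0,\dots,0)$, which are averages of $j$ vertices of the simplex. Permutation symmetry is used to identify the gradients there. A general set has no symmetry, but independent samples from any distribution on it are exchangeable. We therefore use the averages of $1,2,4,8,\dots$ samples.

Let $\omega_\ell$ be the typical one-norm distance between two independent averages of $2^\ell$ samples. Each doubling lowers the expected value of the regularizer by $\omega_\ell^2/8$, so $\delta^\star\gtrsim\sum_\ell\omega_\ell^2$.

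The same numbers control $U$. An average of $2^\ell$ samples cannot cancel the contribution of events of probability $2^{-\ell}$, and these are the events on which a Gaussian coordinate exceeds about $\sqrt\ell$. Integrating over heights gives $U\lesssim\sum_\ell\omega_\ell/\sqrt{\ell+1}$ for a suitable distribution. Only $\ell\le\log_2d$ matters, so Cauchy--Schwarz compares the two sums at a cost of $\sum_{\ell\le\log_2d}1/(\ell+1)\approx\ln\ln d$. On the simplex $\omega_\ell$ is roughly constant in this range, and both bounds on $\delta^\star$ have order $\ln d$.

\section{Proof of Theorem~\ref{thm:main} -- The Marginal Envelope}

We use a standard criterion. A finite convex function $f$ is $L$-smooth if, for all $x$ and all $v$ in a fixed neighborhood of zero,
\begin{equation}\label{eq:second}
f(x+v)+f(x-v)-2f(x)\le L\|v\|_\infty^2.
\end{equation}
Indeed, its mollifications have positive semidefinite Hessians $H$ with $v^THv\le L\|v\|_\infty^2$. Hence $u^THv\le L\|u\|_\infty\|v\|_\infty$, and $L$-smoothness passes to the limit.

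The envelope $g_s(x)$ is jointly convex in $(x,s)$, and $g_s\ge g$ by Jensen's inequality. We first show that its growth in $s$ controls its curvature in $x$.

\begin{lemma}\label{lem:smooth}
Suppose $g_s$ is finite and $g_r\le g_s+(r-s)A$ for all $r\in[s,2s]$, where $A\ge 0$. Then $g_s$ is $\frac{\pi A}{2s}$-smooth.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Fix $x$ and $v$. Take $G^+,G^-\in\mathcal G$ and standard normals $\xi_0,\dots,\xi_d$, all independent. Let $\varepsilon$ be the sign of $\xi_0$ and set
\[
Z_i:=sG_i^{\varepsilon}+\sqrt{\pi/2}\,\Big(v_i\xi_0+\sqrt{\|v\|_\infty^2-v_i^2}\ \xi_i\Big).
\]
Given $(\xi_0,\dots,\xi_d)$, the coordinate $G_i^\varepsilon$ is standard normal. So $Z_i$ is centered normal with variance $r^2:=s^2+\frac\pi2\|v\|_\infty^2$, which means $Z/r\in\mathcal G$. Since $\E|\xi_0|=\sqrt{2/\pi}$, we have $\E[Z\mid\varepsilon,G^+,G^-]=sG^\varepsilon+\varepsilon v$. Jensen's inequality gives
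\[
2g_r(x)\ge\E\,g(x+v+sG^+)+\E\,g(x-v+sG^-).
\]
Taking suprema, $g_s(x+v)+g_s(x-v)\le2g_r(x)$. Because $r-s\le\frac{\pi}{4s}\|v\|_\infty^2$, this proves~\eqref{eq:second} for small $v$.
\end{proof}

Next we bound the correlation of a random variable with a Gaussian by the rate at which its sample means converge.

\begin{lemma}\label{lem:scalar}
Let $Z$ be a symmetric integrable random variable, and let $\bar Z_n$ be the average of $n$ independent copies. For any standard normal $\xi$ on the same probability space as $Z$,
\[
\E|Z\xi|\le2\sum_{\ell\ge0}\frac{\E|\bar Z_{2^\ell}|}{\sqrt{\ell+1}}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $A$ be an event with $\Prob(A)\le1/n$, and take $n$ independent copies $(Z_j,A_j)$ of $(Z,A)$. Given the magnitudes $|Z_j|$, the signs are independent and uniform. Averaging over all signs except that of the largest term shows $n\E|\bar Z_n|\ge\E\max_j|Z_j|$. Bound the maximum from below by the first $|Z_j|$ for which $A_j$ occurs. This gives
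\[
n\,\E|\bar Z_n|\ge\E[|Z|\one_A]\sum_{j=0}^{n-1}(1-1/n)^j\ge(1-1/e)\,n\,\E[|Z|\one_A].
\]
Put $u_\ell:=\sqrt{2\ell\ln2}$. Then $\Prob(|\xi|>u_\ell)\le e^{-u_\ell^2/2}=2^{-\ell}$, so
\[
\E|Z\xi|=\int_0^\infty\E[|Z|\one_{|\xi|>u}]\,du\le\frac{e}{e-1}\sum_{\ell\ge0}(u_{\ell+1}-u_\ell)\,\E|\bar Z_{2^\ell}|.
\]
Finally, $\frac e{e-1}(u_{\ell+1}-u_\ell)\le2/\sqrt{\ell+1}$.
\end{proof}

The next inequality is the main step. The usual quadratic upper bound would give only $\frac12s^2\,\E\|G\|_\infty^2$, which can be of order $s^2\ln d$.

\begin{lemma}\label{lem:key}
There is a universal constant $C_0$ such that every convex $1$-smooth $f$ satisfies
\[
\E f(x+sG)\le f(x)+C_0\Lambda s^2\qquad\forall x\in\R^d,\ s>0,\ G\in\mathcal G.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We may assume $x=0$ and $f(0)=0$. Then $h:=f^*$ is nonnegative and $1$-strongly convex in the one-norm. Let $\lambda:=\nabla f(sG)$, which has all moments, and let $H:=\E h(\lambda)$. Fenchel's equality shows that $H$ is finite and
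\begin{equation}\label{eq:fenchel}
\E f(sG)=s\,\E\ip{\lambda,G}-H.
\end{equation}
Let $\bar\lambda_n$ and $\bar\lambda_n'$ be independent averages of $n$ independent copies of $\lambda$, and put
\[
\omega_\ell:=\big(\E\|\bar\lambda_{2^\ell}-\bar\lambda'_{2^\ell}\|_1^2\big)^{1/2}.
\]
Strong convexity at the midpoint of the two averages gives $\E h(\bar\lambda_{2^{\ell+1}})\le\E h(\bar\lambda_{2^\ell})-\omega_\ell^2/8$. These inequalities telescope, and $h\ge0$, so
\begin{equation}\label{eq:chain}
\sum_{\ell\ge0}\omega_\ell^2\le8H.
\end{equation}
Also, $\|\cdot\|_2\le\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ and additivity of variance give $\omega_\ell\le\sqrt{d\,2^{-\ell}}\,\omega_0$.

Let $\lambda'$ be a copy of $\lambda$ independent of $G$. Since $\E G=0$, we have $\E\ip{\lambda,G}=\E\ip{\lambda-\lambda',G}$. Apply Lemma~\ref{lem:scalar} to each coordinate of $\lambda-\lambda'$ and sum. With $\ell_0:=\lceil\log_2d\rceil$,
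\[
\E\ip{\lambda,G}\le2\sum_{\ell\ge0}\frac{\omega_\ell}{\sqrt{\ell+1}}
\le2\sqrt{8H}\,\Big(\sum_{\ell\le\ell_0}\frac1{\ell+1}\Big)^{1/2}+2\omega_0\sum_{j\ge1}2^{-j/2}
\le C\sqrt{\Lambda H},
\]
where we used Cauchy--Schwarz and~\eqref{eq:chain}. Now~\eqref{eq:fenchel} gives $\E f(sG)\le Cs\sqrt{\Lambda H}-H\le C^2\Lambda s^2/4$.
\end{proof}

Suppose $g$ has a $\delta$-smoothing. Applying Lemma~\ref{lem:key} to that smoothing gives
\begin{equation}\label{eq:err}
0\le g_s-g\le2\delta+C_0\Lambda s^2\qquad\forall s>0.
\end{equation}
Choose $s^2=\delta/(C_0\Lambda)$. Then $g_s\le g+3\delta$ and $g_{2s}-g_s\le6\delta$. By convexity in the scale, Lemma~\ref{lem:smooth} applies with $A=6\delta/s$. So $g_s$ is $3\pi C_0\Lambda$-smooth, which is the first claim.

For sublinear $\sigma$, subadditivity gives $\sigma_s\le\sigma+sU$ and $\sigma_r\le\sigma_s+(r-s)U$ for $r\ge s$. Take $s=\frac\pi2U$. By Lemma~\ref{lem:smooth}, $\sigma_s$ is $1$-smooth, so $\sigma_s-\frac\pi4U^2$ is a $\frac\pi4U^2$-smoothing. Conversely, \eqref{eq:err} at $x=0$ says that $sU\le2\delta+C_0\Lambda s^2$ for every $s>0$. Hence $U^2\le8C_0\Lambda\,\delta^\star(\sigma)$.

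It remains to verify~\eqref{eq:01}. Among events $A$ of probability $p$, the quantity $\E[G_i\one_A]$ is largest for the upper tail of $G_i$, where it equals $I(p)$. Given $G\in\mathcal G$, let $V$ be a vertex maximizing $\ip{\cdot,x+sG}$ and let $\lambda:=\E V\in K$. Then $\E\,\sigma(x+sG)\le\ip{\lambda,x}+s\sum_iI(\lambda_i)$. Conversely, given $\lambda\in K$, choose a random vertex $V$ with mean $\lambda$. Draw $G_i$ from the upper normal tail of mass $\lambda_i$ if $V_i=1$, and from its complement otherwise. Then $G\in\mathcal G$ and $\E\ip{V,x+sG}=\ip{\lambda,x}+s\sum_iI(\lambda_i)$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:width} -- From Adaptive Walks to Gaussians}

Fix disjointly supported $b_j\in[-1,1]^d$. Let $v_1,v_2,\dots$ be independent copies of $\sum_j\pm b_j$, with independent uniform signs. These vectors are symmetric and lie in $[-1,1]^d$. By the central limit theorem,
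\begin{equation}\label{eq:clt}
\E\,\sigma\Big(T^{-1/2}\sum_{t\le T}v_t\Big)\longrightarrow\E\,\sigma\Big(\sum_j\xi_jb_j\Big).
\end{equation}
Hence $W\le R$, and Proposition~\ref{prop:walk} gives $W^2/4\le\delta^\star(\sigma)$. By the same proposition, it remains to prove $R\le C\sqrt\Lambda\,W$.

Translating $K$ changes neither $R$ nor $W$, so assume $0\in K$. Then $\|\lambda\|_1\le D$ on $K$. A single block $b$ with $\sigma(b)+\sigma(-b)=D$ shows that $D\le\sqrt{2\pi}\,W$. Set
\[
n_k:=2^{4^k},\qquad p_k:=n_k^{-2}\qquad(k\ge1).
\]
We first show that a block Gaussian can imitate any adaptive process whose steps become larger and rarer over time.

\begin{lemma}\label{lem:tree}
Let $B_1,\dots,B_m$ be random vectors adapted to a filtration $(\mathcal H_k)_{k=0}^m$ on a finite probability space. Suppose $\|B_k\|_\infty\le2^{k+2}$ and $\Prob(B_{k,i}\ne0\mid\mathcal H_{k-1})\le p_k$ for all $k,i$. Then $\E\,\sigma(\sum_kB_k)\le32W+D$.
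\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
By conditioning, assume $\mathcal H_0$ is trivial. At step $k$, \emph{mark} every $i$ with $B_{k,i}\ne0$. Using fresh coins, which we add to the history, mark further coordinates so that each $i$ is marked with conditional probability exactly $p_k$.

Let $S_k:=B_1+\dots+B_k$, so $\|S_k\|_\infty\le2^{k+3}$. Let $L_{k,i}$ be the event that $k$ is the last step marking $i$. A coordinate does not change after its last mark, so if $\lambda\in K$ maximizes $\ip{\cdot,S_m}$, then
\begin{equation}\label{eq:last}
\sigma(S_m)=\sum_{k,i}\lambda_iS_{k,i}\one_{L_{k,i}}.
\end{equation}

Take a tree of depth $m$ in which each node of depth $k-1$ has $n_k$ children. Give each child a history of length $k$ by extending its parent's history, independently and with the correct conditional law. A node $a$ of depth $k$ then has a vector $S_k^a$ and a set of coordinates marked at step $k$. Each leaf has a maximizer $\lambda$. Say that $a$ \emph{owns} $i$ if $a$ marks $i$ and no other node of depth at least $k$ does. Every coordinate has at most one owner.

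Fix a root-to-leaf path and a coordinate $i$, and condition on the history along the path. Expose the remaining nodes in order of depth. Whatever has been exposed, a node of depth $l$ marks $i$ with probability $p_l$. So the conditional probability that no off-path node of depth at least $k$ marks $i$ is the constant
\[
\theta_k:=\prod_{l=k}^m(1-p_l)^{n_1\cdots n_l-1}\ge1-\sum_{l\ge1}n_l^{-2/3}\ge\frac12,
\]
where we used $n_1\cdots n_l\le n_l^{4/3}$.

Let $\mu_k$ be the expected maximum of $n_k$ independent standard normals. The standard bound $\mu_k\ge\sqrt{\log_2(n_k)/\pi}$ gives $\mu_k\ge2^{k-1}$. For a node $a$ of depth $k\ge1$, define
\[
b_{a,i}:=\frac{S^a_{k,i}}{32\mu_k\theta_k}\,\one[a\text{ owns }i].
\]
These vectors lie in $[-1,1]^d$ and have disjoint supports. Let $a_k$ be the depth-$k$ node of the fixed path, let $a_k'$ be any sibling of it, and let $\lambda$ belong to the path's leaf. Conditioning on the path as above gives
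\begin{equation}\label{eq:two}
\mu_k\E\ip{\lambda,b_{a_k}}=\frac1{32}\sum_i\E[\lambda_iS_{k,i}\one_{L_{k,i}}],\qquad
\mu_k\big|\E\ip{\lambda,b_{a_k'}}\big|\le2^{k-1}p_kD.
\end{equation}
The second bound holds because $a_k'$ marks each $i$ with conditional probability $p_k$.

Now attach independent standard normals $\xi_a$ to the nodes, independently of the histories. Starting at the root, repeatedly move to the child with the largest $\xi_a$. Given the resulting path, $\xi_a$ has mean $\mu_k$ at $a_k$, mean $-\mu_k/(n_k-1)$ at each sibling of $a_k$, and mean zero elsewhere. Test $\sum_a\xi_ab_a$ against the maximizer $\lambda$ of the leaf reached. By~\eqref{eq:last} and~\eqref{eq:two},
\[
W\ge\E\Big\langle\lambda,\sum_a\xi_ab_a\Big\rangle\ge\frac1{32}\E\,\sigma(S_m)-D\sum_{k\ge1}2^{k-1}p_k\ge\frac{\E\,\sigma(S_m)-D}{32}.\qedhere
\]
\end{proof}

We now cut an arbitrary walk $\sum_{t\le T}\varepsilon_tv_t$ into processes of this kind. Let $m$ be the least positive integer with $n_{m+1}\ge d$, so that $m\le C\Lambda$. If $T<m$, then $R_T/\sqrt T\le D\sqrt m$, as required. Otherwise, split the rounds into $m$ consecutive phases of length at most $2T/m$, and put
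\[
Y_j:=\sqrt{\frac m{2T}}\ \sum_{t\in\text{phase }j}\varepsilon_tv_t.
\]
Given the earlier phases, each coordinate of $Y_j$ has second moment at most one. By Azuma's inequality, it exceeds $2^{k+1}$ in absolute value with probability at most $2e^{-2\cdot4^k}\le p_k$, for every $k\ge1$.

For $1\le k\le m$, let $Y_j^{(k)}$ keep the coordinates of $Y_j$ with absolute value in $(2^{k+1},2^{k+2}]$ and set the others to zero. The leftover coordinates have absolute value at most $4$ or above $2^{m+2}$. So Cauchy--Schwarz gives
\[
\E\Big\|Y_j-\sum_{k=1}^mY_j^{(k)}\Big\|_\infty\le4+d\sqrt{p_{m+1}}\le5.
\]
Group the $m^2$ vectors $Y_j^{(k)}$ into the $2m-1$ diagonals $j-k=q$. On each diagonal, the vectors $B_k:=Y_{k+q}^{(k)}$, taken to be zero when $k+q\notin\{1,\dots,m\}$, satisfy the hypotheses of Lemma~\ref{lem:tree}. By subadditivity,
\[
\frac1{\sqrt T}\,\E\,\sigma\Big(\sum_{t\le T}\varepsilon_tv_t\Big)\le\sqrt{\frac2m}\,\Big[(2m-1)(32W+D)+5mD\Big]\le C\sqrt m\,W.
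\]
Hence $R\le C\sqrt\Lambda\,W$. \hfill$\Box$

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) combines Theorem~\ref{thm:main} with Proposition~\ref{prop:walk}. For (b), use the rewards in~\eqref{eq:clt}, with blocks for which the limit exceeds $W/2$. Every player has expected reward zero, so the expected regret is eventually at least $W\sqrt T/2$. Meanwhile $\Reg_T\le2\sqrt{\delta^\star(\sigma)T}\le CW\sqrt{\Lambda T}$.

For (c), take any blocks, let $\eta=s/\sqrt T$, and put $X=\eta\sum_tv_t$ with $v_t$ as in~\eqref{eq:clt}. By independence, $\E\ip{J(X),v_t}=\E\ip{J(X)-J(X-\eta v_t),v_t}\le\eta$. Thus $\E\,\sigma(X)-\epsilon\le\E\ip{J(X),X}\le s^2$. Letting $T\to\infty$ and optimizing the blocks gives $\epsilon\ge sW-s^2$. Take $s=W/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp} -- A Polytope Attaining Both Gaps}

The polytope has $m$ levels of coordinates, of rapidly decreasing density. We will see that a coordinate-wise regularizer pays for all levels, while a Gaussian gains only as much as from one.

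Fix $m\ge1$ and let $\F$ be the field with $N:=2^{4^m}$ elements, labelled by strings of $4^m$ bits. For $z\in\F$, let $\chi_b(z):=2^b$ if the first $b$ bits of $z$ vanish, and $\chi_b(z):=0$ otherwise. Each $\chi_b$ has mean one. Let $\Omega$ be the set of pairs $\omega=(\phi,\psi)$ of affine maps $\phi\colon\F^2\to\F$ and $\psi\colon\F^3\to\F$, so $|\Omega|=N^7$. Under the uniform measure, $\phi$ and $\psi$ are independent, and the values of each at distinct points are uniform and pairwise independent.

Put $q_k:=2^{-4^k}$. For each level $k\in\{1,\dots,m\}$ and each $\omega\in\Omega$, create $2^{-k}/q_k$ coordinates of type $(k,\omega)$. Then $N^7\le d\le N^8$, so $cm\le\Lambda\le Cm$.

Identify the integers $t\in\{0,\dots,4^m-1\}$ with distinct elements of $\F$. For such $t$ and for $y,z\in\F$, let $V^{t,y,z}$ be the vector whose coordinates of type $(k,\omega)$ equal
\[
q_k\,\chi_{4^k-b}(\phi(t,y))\,\chi_b(\psi(t,y,z))\in\{0,1\},\qquad\text{where } b:=t\bmod4^k.
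\]
Let $K$ be the convex hull of these vectors, the origin, and the standard basis vectors. Call $\omega$, and each coordinate of type $(k,\omega)$, \emph{good} if the coefficients of $y$ in $\phi$ and of $z$ in $\psi$ are nonzero. Let $M\ge|\Omega|/2$ be the number of good $\omega$.

\medskip\noindent{\bf Part (a).} Let $G$ be centered and jointly Gaussian with variances at most one. Let $G_k(\omega)$ be the average of its coordinates of type $(k,\omega)$, and write $\ip{\cdot,\cdot}_\Omega$ for the inner product under the uniform probability measure on $\Omega$.

\begin{lemma}\label{lem:bessel}
For each $k\le m$, let $(F_{a,k})_a$ be a finite orthogonal family on $\Omega$ with $\|F_{a,k}\|_{L^1}\le2$ and $\|F_{a,k}\|_{L^2}^2\le2^{4^k}$. Then $X_a:=\sum_k2^{-k}\ip{F_{a,k},G_k}_\Omega$ satisfies $\E\max_a|X_a|\le C$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Let $\tau_{a,k}$ be the standard deviation of $\ip{F_{a,k},G_k}_\Omega$. The $L^1$ bound gives $\tau_{a,k}\le2$, and Bessel's inequality gives $\sum_a\tau_{a,k}^2\le2^{4^k}$. Fix $l\ge1$. At most $l\,4^l\,2^{4^l}\le2^{2\cdot4^l}$ indices $a$ have $\tau_{a,k}>2^{-l}$ for some $k\le l$. For every other index, $X_a$ has standard deviation at most $2^{-l}+2\sum_{k>l}2^{-k}\le3\cdot2^{-l}$.

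So at most $2^{2\cdot4^l}$ of the centered normal variables $X_a$ have standard deviation in $(3\cdot2^{-l},6\cdot2^{-l}]$. All standard deviations are at most $2$, and a union bound gives
\[
\Prob\big(\max_a|X_a|>u\big)\le2\sum_{l\ge1}2^{2\cdot4^l}\exp(-4^lu^2/72).
\]
The right side is integrable over $u\ge12$.
\end{proof}

Abbreviate the two factors defining $V^{t,y,z}$ at level $k$ by $\chi$ and $\chi'$. Then
\[
\ip{V^{t,y,z},G}=|\Omega|\sum_k2^{-k}\ip{\chi\chi',G_k}_\Omega,\qquad \chi\chi'=1+(\chi-1)+\chi(\chi'-1).
\]
The functions $\chi-1$, indexed by $(t,y)$, are orthogonal by pairwise independence. So are the functions $\chi(\chi'-1)$, indexed by $(t,y,z)$, as one sees by conditioning on $\phi$. These two families and the single function $1$ satisfy the norm bounds of Lemma~\ref{lem:bessel}. Hence $\E\max_{t,y,z}|\ip{V^{t,y,z},G}|\le C|\Omega|$. The remaining vertices contribute at most $\E\|G\|_\infty\le\sqrt{2\ln(2d)}\le|\Omega|$. This proves (a).

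\medskip\noindent{\bf Part (c).} Let $h=\sum_ih_i$ be $1$-strongly convex on $K$. Since $K$ contains the segment from the origin to each basis vector, each $h_i$ is convex on $[0,1]$. It therefore has a second-order expansion almost everywhere, with second derivative $h_i''\ge0$. Below, $k$ denotes the level of coordinate $i$.

Fix $(t,y)$ and let $u\in K$ be the average of $V^{t,y,z}$ over $z$. At a good coordinate,
\[
u_i=q_k\,\chi_{4^k-b}(\phi(t,y))\in\{0,2^{-b}\}.
\]
The constant term of $\phi$ is uniform among good $\omega$, so the good entries of $u$ at level $k$ sum to $2^{-k}M$. Put $v_i:=2^ku_i$ at good coordinates and $v_i:=0$ elsewhere. Then $v\ge0$ and $\|v\|_1=mM$.

For $\theta\in[\frac14,\frac12]$ and small $\eta\ge0$, the point $\theta u+\eta v$ is a convex combination of $u$, the origin and basis vectors, so it lies in $K$. Strong convexity along this segment gives, for almost every $\theta$,
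\[
\sum_{i:\,v_i>0}v_i^2\,h_i''(\theta u_i)\ge m^2M^2.
\]
Average over $y$. A good coordinate has $u_i=2^{-b}$ for a fraction $q_k2^b$ of the values of $y$, so
\[
\sum_{i\text{ good}}4^kq_k\,2^{-b}\,h_i''(\theta2^{-b})\ge m^2M^2.
\]
Now integrate over $\theta$ and average over $t$. For each $k$, the number $b$ is uniform on $\{0,\dots,4^k-1\}$, and the intervals $[2^{-b-2},2^{-b-1}]$ tile $[q_k/2,1/2]$. We obtain
\begin{equation}\label{eq:curv}
\sum_{i\text{ good}}q_k\int_{q_k/2}^{1/2}h_i''\ge\frac{m^2M^2}4.
\end{equation}

Let $V:=V^{t,y,z}$ for uniformly random $(t,y,z)$. The range of $h$ is at least $\E h(V)-h(\E V)$, which is a sum of nonnegative terms, one for each coordinate. A good coordinate has mean $q=q_k$, and its term is
\[
qh_i(1)+(1-q)h_i(0)-h_i(q)\ge\int_0^1\min(a,q)\big(1-\max(a,q)\big)h_i''(a)\,da\ge\frac q4\int_{q/2}^{1/2}h_i''.
\]
By~\eqref{eq:curv}, the range is at least $m^2M^2/16$. By Theorem~\ref{thm:main} and conjugacy, this applies to $h=-\frac\pi2U\sum_iI(\lambda_i)$, whose range is $\frac\pi2U^2$. So $U\ge c\Lambda M$.

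\medskip\noindent{\bf Part (b).} Theorem~\ref{thm:main} and part (c) give $\delta^\star(\sigma)\ge U^2/(C\Lambda)\ge c\Lambda M^2$. Theorem~\ref{thm:width} and part (a) give $\delta^\star(\sigma)\le C\Lambda W^2\le C\Lambda M^2$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:sub} -- Submodular Functions}

Let $F$ be the submodular function on subsets of $[d]=\{1,\dots,d\}$, with $F(\emptyset)=0$. Put $\kappa(S):=F(S)+F([d]\setminus S)-F([d])$. This function is submodular, nonnegative, invariant under complements, and zero at $\emptyset$. The level-set formula for the Lov\'asz extension gives
\begin{equation}\label{eq:lovasz}
\sigma(x)+\sigma(-x)=\int_{-\infty}^\infty\kappa(\{i:x_i>u\})\,du.
\end{equation}

Let $A$ be any random set containing each element with probability $p$. Independently, let $S$ contain the elements independently with probability $p$. We claim that $\E\kappa(A)\le3\E\kappa(S)$. By passing to complements, assume $p\le1/2$.

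Every submodular $\kappa'$ satisfies $\E\kappa'(S)\ge(1-p)\kappa'(\emptyset)+p\kappa'([d])$~\cite[Lemma 2.2]{FMV}. Taking $\kappa'=\kappa(A\cup\cdot)$ gives $(1-p)\E\kappa(A)\le\E\kappa(A\cup S)$. On the other hand,
\begin{align*}
\E\kappa(A\cup S)&\le\E\kappa(S)+p\sum_i\E[\kappa(S\cup\{i\})-\kappa(S)]\\
&=\E\kappa(S)+(1-p)\sum_i\E[\kappa(S)-\kappa(S\setminus\{i\})]\le(2-p)\,\E\kappa(S),
\end{align*}
where both inequalities use submodularity. The claim follows since $(2-p)/(1-p)\le3$.

Apply the claim to the level sets of $G\in\mathcal G$ and integrate using~\eqref{eq:lovasz}. This gives $\E\,\sigma(G)+\E\,\sigma(-G)\le6w$. Since $\E\,\sigma(-G)\ge0$, we get $U\le6w$. As $w\le W$, Theorems~\ref{thm:main} and~\ref{thm:width} complete the proof. \hfill$\Box$

\appendix
\section{Proof of Proposition~\ref{prop:walk} -- Smoothings and Adaptive Walks}\label{app}

Let $f$ be a $\delta$-smoothing of $\sigma$. Its gradients lie in $K$ by~\eqref{eq:dual}. Write $S_t:=v_1+\dots+v_t$ and play $\lambda_t:=\nabla f(\eta S_{t-1})$. Smoothness gives
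\[
\eta\,\sigma(S_T)-\delta\le f(\eta S_T)\le\delta+\eta\sum_t\ip{\lambda_t,v_t}+\eta^2T/2.
\]
With $\eta=2\sqrt{\delta/T}$, the regret is at most $2\sqrt{\delta T}$. Against the rewards $\varepsilon_tv_t$, every player earns zero in expectation, so $R_T\le\Reg_T$. Hence $R^2\le4\delta^\star(\sigma)$.

For the converse, fix a positive integer $n$, let $\eta:=2R/\sqrt n$, and define
\[
f_n(x):=\sup\ \E\Big[\sigma\Big(x+\eta\sum_{t\le\tau}\varepsilon_tv_t\Big)-\frac{\eta^2\tau}2\Big],
\]
where the supremum is over adaptive $v_t\in[-1,1]^d$ and bounded stopping times $\tau\ge0$. Split time into blocks of $n$ rounds. By subadditivity, each block that is begun adds at most $\eta R_n\le2R^2$ to the expected value of $\sigma$. At most $1+\tau/n$ blocks are begun, and $2R^2/n=\eta^2/2$. Therefore $\sigma\le f_n\le\sigma+2R^2$.

Prepending one step shows that $f_n(x+\eta v)+f_n(x-\eta v)-2f_n(x)\le\eta^2$ whenever $\|v\|_\infty\le1$. Summing these inequalities along a line, with $y$ divided into $\lceil\|y\|_\infty/\eta\rceil$ equal steps, gives
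\[
f_n(x+y)+f_n(x-y)-2f_n(x)\le(\|y\|_\infty+\eta)^2\qquad\forall x,y.
\]
The functions $f_n$ are convex and share the Lipschitz constant of $\sigma$, so a subsequence converges locally uniformly. The limit $f$ is $1$-smooth by~\eqref{eq:second}, and $f-R^2$ is an $R^2$-smoothing.

Finally, take any walk of length $T$ and an odd number $k$. Repeat each $v_t$ for $k$ rounds, and let the sign of the sum of those $k$ signs play the role of $\varepsilon_t$. Jensen's inequality gives $R_{kT}\ge\E|\varepsilon_1+\dots+\varepsilon_k|\,R_T$. Since $R_T$ is nondecreasing in $T$, it follows that $\liminf_TR_T/\sqrt T\ge\sqrt{2/\pi}\,R$. So $\Reg_T\ge\frac12R\sqrt T\ge\frac12\sqrt{\delta^\star(\sigma)T}$ for all large $T$. \hfill$\Box$

\end{document}
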